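\documentclass[9pt,shortpaper,twoside,web]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{seclem}[secthm]{Lemma}
\newtheorem{secprob}[secthm]{Problem}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secrem}[secthm]{Remark}

\newcommand{\bR}{{\mathbb R}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cS}{{\cal S}}
\newcommand{\fB}{{\mathfrak B}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}
\def\red{\hfill $\lhd$}
\allowdisplaybreaks[4]

\begin{document}
\title{Convex Hull Criterion for Decentralized Adaptive Stabilization of Time-Delayed Networks with Arbitrarily Varying Input Matrices}
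\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which compact sets of input matrices permit decentralized stabilization of an unknown nonlinear time-delayed network when the matrix may move in the set arbitrarily fast. Each node has one state and one input, measures only its own state, and cannot communicate. We assume distinct node indices, a common clock, exact measurements, bounded delays, and a known type of growth for the drift. Stabilization is then possible if and only if the convex hull of the set contains no singular matrix. A deterministic centralized controller that knows the set needs the same condition, so decentralization requires neither diagonal dominance nor connectivity. Moreover, one local tuning rule serves every network size and every such set: states and inputs decay at a prescribed exponential rate, and each gain changes finitely many times. A dual result holds for varying output matrices, where the condition is also necessary if the set is convex. The controllers are explicit, but their constants are too large for practical use.
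\end{abstract}

\section{Introduction}
When the actuators of a network are coupled, a node that corrects its own state disturbs the others. If the coupling is unknown and the nodes exchange no data, it is not clear that they can stabilize the network at all. Sun, Rantzer, Li, and Robertsson~\cite{SRL:21} showed that locally tuned gains succeed for linear networks whose input matrix is diagonally dominant in a weighted sense. Kawano and Sun~\cite{KS:25} extended this to nonlinear time-delayed networks. Their dominance hypothesis restricts only the \emph{values} of the input matrix, which may depend on time and on present and delayed states, with no bound on its rate of change. We find the weakest hypothesis of this kind.

\subsubsection*{Literature Review}
For centralized control of time-invariant linear plants, very little prior knowledge is needed~\cite{Nussbaum:83,BW:84,Martensson:85,FB:86}. For varying input matrices, centralized adaptive designs commonly impose a definiteness condition, possibly after multiplication by an auxiliary matrix; see~\cite{ZHS:22}. Decentralized designs rely on structure, such as subsystems with separate inputs~\cite{GS:89}, diagonal dominance~\cite{SRL:21,Sun:23,KS:25}, or, for low-gain integral control, robust $D$-stability~\cite{CS:26}.

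For known time-invariant linear plants, the limits of decentralized control are understood through fixed modes~\cite{WD:73}. In that setting, stations can also pass information to each other through the plant~\cite{KHY:78,AM:81,PS:13}. This idea, called signalling, uses a channel that stays the same while a message is sent. A freely varying input matrix offers no such channel. It can decouple the nodes whenever they try to signal, and couple them again when they act. To our knowledge, no exact condition for decentralized stabilization has been published for this situation, even when the set of matrices is known.

\subsubsection*{Contribution}
We consider scalar nodes with one input each, distinct indices, a common clock, and exact local measurements. The delays are bounded, and the drift obeys a known growth bound up to an unknown factor. Call a compact set of square matrices \emph{regular} if its convex hull contains no singular matrix. Our results are the following.
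\begin{itemize}
\item One decentralized tuning rule achieves exponential convergence with finite gains whenever the input matrix stays in some regular set. It uses no knowledge of the set, the delays, or the number of nodes (Theorem~\ref{thm:adapt}). With known bounds and linear growth, a sampled-data decentralized controller gives exponential input-to-state stability (Theorem~\ref{thm:robust}).
\item If the set is not regular, then every well-posed deterministic controller with right-continuous inputs fails, even a centralized one that knows the set (Theorem~\ref{thm:conv}).
\item Regularity is also sufficient in the dual problem, where a continuous output matrix varies at any rate. It is necessary there if the set is convex (Theorem~\ref{thm:dual}).
\end{itemize}
Thus, the sets that a fully informed central controller can handle are exactly those that uninformed and non-communicating nodes can handle. The main new idea is a form of signalling in which \emph{a message can be blocked only at the price of letting the state decrease}. Unlike the rule of~\cite{KS:25}, our controllers are nonlinear, have memory, and use the clock. Section~\ref{sec:ex} shows that the rule of~\cite{KS:25} can diverge on a regular set.

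\subsubsection*{Organization}
Section~\ref{sec:PF} states the problem. Section~\ref{sec:VC} constructs decentralized contractions for a virtual discrete-time system, and Section~\ref{sec:DAS} turns them into stabilizing controllers. Section~\ref{sec:ex} gives examples. All proofs are in the appendices.

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\dist$ for the Euclidean distance, $\conv$ for the convex hull, and $e_i$ for the $i$th unit vector. For an index set $\cI$, the vector $z_\cI$ equals $z$ on $\cI$ and zero elsewhere, and $\bR^\cI:=\{z_\cI: z\in\bR^n\}$. An $\eta$-net of a cube is a finite subset within distance $\eta$ of each point of the cube. The space $\cC:=C([-T_d,0],\bR^n)$ carries the supremum norm $\|\cdot\|_\cC$, and $x_t\in\cC$ is the history $x_t(\sigma):=x(t+\sigma)$.

\section{Problem Formulation}\label{sec:PF}
We study networks of the form
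\begin{align}\label{eq:sys}
\dot x(t)=f(t,x_t)+B(t,x_t)u(t),\quad t\ge0,\quad x_0=\phi\in\cC,
\end{align}
where $x_i(t)\in\bR$ and $u_i(t)\in\bR$ belong to node $i\in\{1,\dots,n\}$. The maps $f$ and $B$ are measurable in $t$ and Lipschitz in the second argument on bounded subsets of $[0,\infty)\times\cC$. This allows distributed delays and measurable time-varying delays bounded by $T_d$. We assume that, for all $(t,\psi)$,
\begin{align}\label{eq:class}
B(t,\psi)\in\cS,\qquad |f(t,\psi)|\le \ell\, g(\|\psi\|_\cC)\|\psi\|_\cC .
\end{align}
Here, $\cS\subset\bR^{n\times n}$ is compact, $\ell\ge0$, and $g:[0,\infty)\to[1,\infty)$ is a nondecreasing function chosen by the designer. The choice $g\equiv1$ covers the drifts with bounded Jacobians in~\cite{KS:25}. The choice $g(s)=e^s$ also covers all polynomial drifts that vanish at the origin.

A controller is \emph{decentralized} if $u_i(t)$ is determined by the index $i$, the time $t$, and the local measurement $y_i$ on $[0,t]$. For the network~\eqref{eq:sys}, the measurement is $y=x$.

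\begin{secprob}\label{prob:main}
Characterize the compact sets $\cS$ for which one decentralized controller drives all trajectories of all networks \eqref{eq:sys}, \eqref{eq:class} to the origin, whatever $\ell$ and $T_d$ are. For these sets, find such a controller that does not use $\cS$ and whose gains converge.
\red
\end{secprob}

Suppose that $\cS$ is regular and $x\neq0$. The compact convex set $\{B^\top x: B\in\conv\cS\}$ then misses the origin, so some $u$ satisfies $x^\top Bu<0$ for all $B\in\cS$. This separation argument is classical; see~\cite{Clarke:76}. However, $u$ depends on the whole vector $x$, and its entries must be applied together. Neither is directly possible for nodes that do not communicate.

\section{Decentralized Contraction of Virtual Systems}\label{sec:VC}
As in virtual contraction analysis~\cite{WS:05,KS:25}, we regard $B(t,x_t)$ along a solution as an external signal. Its mean over a sampling step lies in $\conv\cS$, and fast sampling makes the effect of $f$ small. This leads to a virtual discrete-time system without delays.

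For an integer $M\ge1$, let $\fB_M$ be the family of nonempty compact convex sets $\cB\subset\bR^{n\times n}$, with any $n\le M$, such that
\begin{align}\label{eq:BM}
|v|/M\le|Bv|\le M|v|,\quad\forall B\in\cB,\ v\in\bR^n.
\end{align}
By compactness, $\cS$ is regular if and only if $\conv\cS\in\fB_M$ for all large $M$.

\begin{secdefn}\label{def:prot}
A \emph{protocol} $\Pi$ consists of an integer $L\ge1$, a bound $U>0$, a threshold $\theta\in(0,1)$, and maps
\begin{align*}
\pi_{i,p}:\bR^{p+1}\to[-U,U],\quad 1\le i\le M,\ 0\le p<L,
\end{align*}
that vanish on $[-\theta,\theta]^{p+1}$. A \emph{run} over $\cB\in\fB_M$ is a sequence $z(0),\dots,z(L)\in\bR^n$ with inputs
\begin{align*}
v_i(p)=\pi_{i,p}(y_i(0),\dots,y_i(p)),
\end{align*}
such that, for some matrices $B_p\in\cB$ and all $p\le L$,
\begin{align*}
&\text{type I:}&& y(p)=z(p),&&\Bigl|z(p)-z(0)-\sum_{q<p}B_qv(q)\Bigr|\le\theta;\\
&\text{type II:}&& y(p)=B_pz(p),&&\Bigl|z(p)-z(0)-\sum_{q<p}v(q)\Bigr|\le\theta .
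\end{align*}
\red
\end{secdefn}

Every run satisfies
\begin{align}\label{eq:D}
|z(p)-z(0)|\le D:=1+LM^2U.
\end{align}
Regularity enters through the next lemma. It is a variant, for convex sets of matrices, of a lemma of Krein, Krasnosel'skii, and Milman~\cite[Lemma IV.2.3]{Kato:76}. Like that lemma, it rests on the Borsuk--Ulam theorem.

\begin{seclem}\label{lem:BU}
Let $\cB\in\fB_M$, and let $\cE,\cF\subset\bR^n$ be subspaces with $\dim\cE=\dim\cF+1$. Then, there is a unit vector $v\in\cE$ such that $\dist(Bv,\cF)\ge1/M$ for all $B\in\cB$.
\end{seclem}
\begin{IEEEproof}
See Appendix~\ref{app:BU}.
\end{IEEEproof}

The following theorem is the core of the paper.

\begin{secthm}\label{thm:VC}
Let $M\ge1$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\renewcommand{\theenumi}{\Roman{enumi}}
\item There is a protocol such that every run of type I with $|z(0)|\le1$, over any $\cB\in\fB_M$, satisfies $|z(L)|\le\varepsilon$.
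\item There is a protocol with the same property for runs of type~II.
\end{enumerate}
\end{secthm}
\begin{IEEEproof}
See Appendix~\ref{app:VC}.
\end{IEEEproof}

Item I) is proved by induction on the number of nodes that ever see a signal above the threshold. Suppose that a protocol is available which works whenever at most $\nu$ nodes notice it, and that $\nu+1$ nodes are now involved. A node starts this protocol in order to move its own state slightly toward zero. Either the move succeeds, or all $\nu+1$ nodes notice it. In the latter case, its timing delivers a message. If repeated attempts never deliver the message, the successful moves add up to a large decrease of the state. If all messages are delivered, the nodes can search jointly for a good input. Lemma~\ref{lem:BU} guarantees that they can find one without the help of the remaining nodes.

\section{Decentralized Adaptive Stabilization}\label{sec:DAS}
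We first treat networks with known bounds, then remove this knowledge by local tuning, and then show that regularity is necessary. The dual problem comes last.

\subsection{Main Results}
Fix a decay rate $\alpha>0$. Node $i$ keeps track of
\begin{align*}
s_i(t):=\max_{0\le\sigma\le t}e^{\alpha\sigma}|y_i(\sigma)|.
\end{align*}
Let $\Pi$ be a protocol from item I) of Theorem~\ref{thm:VC} with $\varepsilon=1/2$, and put $G:=2(1+D)$. A \emph{layer} $\Lambda(\Pi,P,\rho)$, with period $0<P\le(\ln2)/\alpha$ and size $\rho>0$, repeats $\Pi$ at shrinking scales, much like zooming in quantized control~\cite{BL:00}. Precisely, let $\tau:=P/L$, $t_0\in\{0,P,2P,\dots\}$, $t_p:=t_0+p\tau$, and $r:=\rho e^{-\alpha t_0}$. For $t\in[t_p,t_{p+1})$ and $0\le p<L$, the layer outputs
\begin{align*}
u^\Lambda_i(t):=\frac r\tau\,\pi_{i,p}\Bigl(\frac{y_i(t_0)}{r},\dots,\frac{y_i(t_p)}{r}\Bigr),
\end{align*}
and $u_i^\Lambda:=0$ if $i>M$. Since $r\le2\rho e^{-\alpha t}$, Definition~\ref{def:prot} gives
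\begin{subequations}
\begin{align}
&|u_i^\Lambda(t)|\le(2LU/P)\,\rho e^{-\alpha t},\label{eq:La}\\
&u_i^\Lambda(t)=0\quad\text{if } s_i(t)\le\theta\rho.\label{eq:Lb}
\end{align}
\end{subequations}

\begin{secthm}\label{thm:robust}
Let $g\equiv1$, and let $M$, $\ell$, $T_d$, and $\alpha$ be given. There are $\Gamma>0$ and a decentralized sampled-data controller, with a constant sampling period, that have the following property. For every network \eqref{eq:sys}, \eqref{eq:class} with $\conv\cS\in\fB_M$, every $\phi\in\cC$, and every measurable locally bounded disturbance $d(t)$ added to the right-hand side,
\begin{align*}
|x(t)|+|u(t)|\le\Gamma e^{-\alpha t}\max\Bigl\{\|\phi\|_\cC,\ \esssup_{0\le\sigma\le t}e^{\alpha\sigma}|d(\sigma)|\Bigr\}
\end{align*}
for all $t\ge0$.
\end{secthm}
\begin{IEEEproof}
See Appendix~\ref{app:robust}.
\end{IEEEproof}

When no bounds are known, we use a sequence of ever stronger layers. Switching through a list when a monitored signal grows is a classical device~\cite{Martensson:85,FB:86}. Here, each node switches on its own, and the nodes need never agree.

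For $m=1,2,\dots$, let $\Pi_m$ be the above protocol for $M=m$, with constants $L_m$, $U_m$, $\theta_m$, $G_m$. Starting from $\rho_1:=1$, define
\begin{subequations}\label{eq:design}
\begin{align}
P_m&:=\min\Bigl\{\frac{\ln2}{\alpha},\ \frac{\theta_m}{2mG_m\,g(2G_m\rho_m)+m^2}\Bigr\},\label{eq:P}\\
\rho_{m+1}&:=\rho_m\max\Bigl\{\frac{2L_mU_m}{P_m},\ \frac{3mG_m}{\theta_{m+1}}\Bigr\}.\label{eq:rho}
\end{align}
\end{subequations}
The numbers $\rho_m$ and $\theta_m\rho_m$ increase to infinity. Let $u^m$ be the output of $\Lambda(\Pi_m,P_m,\rho_m)$, and let $u^0:=0$. Node $i$ has an integer gain $k_i$, which selects its layer:
\begin{align}\label{eq:gain}
k_i(t):=\#\{m\ge1:\theta_m\rho_m\le s_i(t)\},\quad u_i(t):=u_i^{k_i(t)}(t).
\end{align}
This rule depends only on $\alpha$ and $g$.

\begin{secthm}\label{thm:adapt}
Let the network~\eqref{eq:sys} satisfy~\eqref{eq:class} with a regular set $\cS$, where $n$, $\cS$, $\ell$, and $T_d$ are arbitrary and unknown. Under the rule~\eqref{eq:gain}, the following hold for every $\phi\in\cC$:
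\begin{enumerate}
\renewcommand{\theenumi}{\Roman{enumi}}
\item the closed loop has a unique solution on $[0,\infty)$, and $u$ is piecewise constant and right-continuous;
\item $\sup_{t\ge0}e^{\alpha t}(|x(t)|+|u(t)|)<\infty$;
\item every gain $k_i$ is constant after a finite time.
\end{enumerate}
\end{secthm}
\begin{IEEEproof}
See Appendix~\ref{app:adapt}.
\end{IEEEproof}

In~\cite[Theorem IV.2]{KS:25}, the matrix $B$ is bounded and satisfies $v_jB_{j,j}+\sum_{i\ne j}v_i|B_{i,j}|\le-cv_j$ for all $j$, with fixed $c,v_j>0$. These inequalities define a closed convex set of nonsingular matrices. Hence, for bounded delays, those networks are covered by Theorem~\ref{thm:adapt}. So are networks with any constant invertible $B$, and networks with a bounded $B$ such that $XB+B^\top X^\top\succeq I$ for an unknown constant matrix $X$. The next theorem shows that no further sets can be added.

\begin{secthm}\label{thm:conv}
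Let $\cS$ be compact and not regular, and consider $\dot x=x+B(t)u$. Take any deterministic causal controller, which may use $\cS$ and the whole state. Suppose that, for each initial condition, each measurable $B:[0,\infty)\to\cS$, and each $T>0$, the closed loop has exactly one solution on $[0,T]$, and that $u$ is right-continuous. Then, for some initial condition and some such $B$, we have $|x(t)|\ge1$ for all $t\ge0$.
\end{secthm}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

The rule~\eqref{eq:gain} belongs to this class of controllers. Within it, Problem~\ref{prob:main} is therefore solvable if and only if $\cS$ is regular.

\begin{secrem}
These results concern feasibility. The lengths $L_m$ grow very rapidly with $m$, and so do the sampling rates and our bounds on the transients. Also, Theorem~\ref{thm:adapt} makes no claim under persistent disturbances or noise, which can make $s_i$, and hence $k_i$, unbounded.
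\red
\end{secrem}

\subsection{Dual Problems}
In the output feedback problem of~\cite{SRL:21,KS:25}, the coupling lies in the sensors. We consider
\begin{align}\label{eq:dual}
\dot x(t)=f(t,x_t)+u(t),\quad y(t)=H(t,x_t)x(t),
\end{align}
where $f$ is as in Section~\ref{sec:PF}, and $H$ is continuous with values in a compact set $\cS$. The rate of change of $H$ is unrestricted.

\begin{secthm}\label{thm:dual}
Theorems~\ref{thm:robust} and~\ref{thm:adapt} hold for the network~\eqref{eq:dual} when the layers are built from item II) of Theorem~\ref{thm:VC}. Conversely, if $\cS$ is convex and not regular, then some network~\eqref{eq:dual} has no controller, using only $y$, that drives all its trajectories to the origin.
\end{secthm}
\begin{IEEEproof}
See Appendix~\ref{app:dual}.
\end{IEEEproof}

\begin{secrem}
Let $y=h(t,x(t))$, where $h(t,0)=0$ and $\partial h/\partial x$ is continuous with values in a compact convex set $\cS$. Then, \eqref{eq:dual} holds with $H=\int_0^1(\partial h/\partial x)(t,\sigma x)\,d\sigma$. This includes the row dominant measurements of~\cite{KS:25} that have no delayed argument. Delayed arguments cannot be admitted without restriction. For instance, with $a=(\ln2)/T$, the plant $\dot x=ax+u$, $y(t)=2x(t-T)-x(t)$ has the solution $x=e^{at}$ with $u\equiv y\equiv0$. It cannot be stabilized from $y$, although it meets the hypotheses of~\cite[Theorem IV.3]{KS:25} as stated.
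\red
\end{secrem}

\section{Examples on Networks with Coupled Actuators}\label{sec:ex}
Consider first two nodes whose actuator frame is rotated by an unknown varying angle:
\begin{align*}
B=\begin{bmatrix}\cos\vartheta&-\sin\vartheta\\ \sin\vartheta&\cos\vartheta\end{bmatrix},\quad \vartheta=\vartheta(t,x_t)\in[\vartheta_1,\vartheta_2].
\end{align*}
A convex combination of these matrices has determinant $a^2+b^2$, where $(a,b)$ is the same combination of the points $(\cos\vartheta,\sin\vartheta)$. Hence, decentralized adaptive stabilization is possible if and only if $\vartheta_2-\vartheta_1<\pi$, and the location of the interval need not be known. The dominance condition of~\cite{KS:25} confines $\vartheta$ to $(3\pi/4,5\pi/4)$.

The interval $[\pi/4,\pi]$ shows what the nodes have to cope with. At $\vartheta=\pi$, neither input reaches the other node. At $\vartheta=\pi/2$, neither input reaches its own node. At $\vartheta=\pi/4$, the effect on its own node has changed sign. The rule of~\cite{KS:25} fails here. Indeed, take $f=x(t)$, $\vartheta\equiv\pi/2$, and $u_i=k_ix_i$ with $k_i(0)>0$ and $0\le\dot k_i\le a_i$. Then, $V:=k_1x_1^2+k_2x_2^2$ satisfies $\dot V\ge2V$. Since the gains grow at most linearly, $|x(t)|\to\infty$ whenever $x(0)\ne0$.

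Next, consider a ring of $n\ge2$ nodes in which each input spills over to the next node:
\begin{align*}
\dot x_i=f_i(t,x_t)-u_i-w_i(t,x_t)u_{i-1},\quad w_i\in[0,\bar w],
\end{align*}
with $u_0:=u_n$. The set of input matrices is convex, and $\det(-B)=1-(-1)^n\prod_iw_i$. Diagonal dominance requires $\bar w<1$. By Theorems~\ref{thm:adapt} and~\ref{thm:conv}, this bound is exact for even $n$, whereas every $\bar w$ can be handled for odd $n$.

\section{Conclusion}
For networks of scalar nodes with distinct indices, a common clock, and exact measurements, a compact set of input matrices permits decentralized adaptive stabilization of the class \eqref{eq:sys}, \eqref{eq:class} exactly when its convex hull contains no singular matrix. Diagonal dominance is thus a condition under which a simple controller works, and is not imposed by the lack of communication. We leave open whether the common clock can be removed and how short the protocols can be made.

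\appendices
\section{Proof of Lemma~\ref{lem:BU}}\label{app:BU}
Suppose that the claim fails. Then, the open sets $\{v:\dist(Bv,\cF)<1/M\}$, $B\in\cB$, cover the unit sphere of $\cE$. Choose a finite subcover, given by matrices $B^j$, and define on the sphere
\begin{align*}
\varphi_j(v)&:=\max\{0,\,1/M-\dist(B^jv,\cF)\},\\
\bar B(v)&:=\sum_j\varphi_j(v)B^j\Big/\sum_j\varphi_j(v)\in\cB .
\end{align*}
The map $\bar B$ is continuous and even. Convexity of the distance gives $\dist(\bar B(v)v,\cF)<1/M$. The orthogonal projection of $\bar B(v)v$ onto $\cF$ is a continuous odd map from a sphere of dimension $\dim\cF$ into $\cF$. By the Borsuk--Ulam theorem~\cite[Theorem 2.1.1]{Matousek:03}, every such map has a zero. At this zero, $|\bar B(v)v|=\dist(\bar B(v)v,\cF)<1/M$, which contradicts~\eqref{eq:BM}.
\IEEEQED

\section{Proof of Theorem~\ref{thm:VC}}\label{app:VC}
(item I)
Node $i$ is \emph{awake} in a run if $|z_i(p)|>\theta$ for some $p\le L$, and \emph{asleep} otherwise. For any protocol, induction on $p$ shows that
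\begin{align}\label{eq:zero}
z(0)=0\ \implies\ \text{$v\equiv0$ and all nodes are asleep}.
\end{align}
Call a protocol \emph{$(\nu,\varepsilon)$-contracting} if $|z(L)|\le\varepsilon$ in every run, over any $\cB\in\fB_M$, with $|z(0)|\le1$ and at most $\nu$ awake nodes. We show by induction on $\nu$ that such protocols exist for all $\varepsilon\in(0,1)$. The case $\nu=M$ is the claim.

For $\nu=0$, take $L=U=1$, zero maps, and $\theta=\varepsilon/M$. Now assume the statement for $\nu$, and fix $\varepsilon\in(0,1)$.

\emph{Step 1: Constants.}
Put
\begin{align*}
Y:=2M^2,\quad\gamma:=\frac{\varepsilon}{32M},\quad\lambda:=\frac{\gamma}{2MY},\quad\varepsilon':=\frac{\lambda}{4M}.
\end{align*}
Let $\Pi'$ be $(\nu,\varepsilon')$-contracting, let $K:=1+D'$, and let $\Pi''$ be $(\nu,\lambda/(4K))$-contracting. Primes mark the constants of these two protocols. Let $\cA$ be the set of integers of modulus at most $MY/\gamma+1$, and let $w^0,\dots,w^{Q-1}$ be a $1/(8M^2)$-net of $[-1,1]^M$. Choose, in this order, an integer $J$, a number $\delta$, and an integer $N$ with
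\begin{align}
&(J-Q)\gamma/2\ge QY+2,\label{eq:J}\\
&MJ\delta(D'+KD'')=1/2,\label{eq:delta}\\
&N\delta\lambda/2\ge JY+2.\label{eq:N}
\end{align}
Set $W:=JY+N/2+1$, $h:=\varepsilon/(2W^2)$, $R:=\lceil1/h\rceil$, and $L:=RJ\bigl(MN(L'+L'')\#\cA+1\bigr)$. Finally, take $\theta>0$ with
\begin{align}\label{eq:theta}
2\theta\le h\delta\min\{\theta',\theta'',\varepsilon'\},\qquad 2\theta L\le h/(8M^2).
\end{align}
In particular, $\theta<\lambda$.

\emph{Step 2: The protocol.}
To \emph{call} $\Pi'$ at step $p_0$, with \emph{scale} $b>0$ and \emph{request} $\xi(0)\in\bR^n$, means the following. Node $j$ forms
\begin{align*}
\xi_j(q):=\xi_j(0)+\bigl(z_j(p_0+q)-z_j(p_0)\bigr)/b,\quad 0\le q\le L',
\end{align*}
and applies $b\,\pi'_{j,q}(\xi_j(0),\dots,\xi_j(q))$ at step $p_0+q$, $q<L'$. It needs only its own entry of the request. Calls of $\Pi''$ are defined likewise. All scales below are at least $h\delta$. By~\eqref{eq:theta}, the sequence $\xi$ is therefore a run of the called protocol. Being awake in a call refers to this run and its threshold.

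The protocol consists of $R$ \emph{rounds}. Let $\bar z$ be the state at the start of a round. Node $i$ is a \emph{speaker} in this round if $|\bar z_i|\ge\lambda$. Every node sets a \emph{pointer} $q_i:=0$, and every speaker sets a \emph{score} $a_i:=0$. A round has $J$ \emph{stages}. A stage has one \emph{slot} for each pair $(i,a)\in\{1,\dots,M\}\times\cA$, in a fixed order, followed by one \emph{trial}.

Slot $(i,a)$ consists of $N$ \emph{attempts}. An attempt is \emph{live} if node $i$ is a speaker with score $a$ and no earlier attempt of this slot was interrupted. Otherwise it is \emph{idle}. Each attempt has two parts.
\begin{itemize}
\item[(a)] The nodes call $\Pi'$ with scale $h\delta$. The request is $\sgn(\bar z_i)e_i$ if the attempt is live, and $0$ if it is idle. Each node that is awake in this call \emph{records} the message $(i,a)$. Denote the final value $\xi(L')$ by $\hat\xi$.
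\item[(b)] The nodes call $\Pi''$ with scale $Kh\delta$. Node $j$ requests $\hat\xi_j/K$ if $|\hat\xi_j|>\varepsilon'$, and $0$ otherwise. The attempt is \emph{interrupted} if node $i$ is awake in this call.
\end{itemize}
Only node $i$ needs to know whether an attempt is live, and it does. By~\eqref{eq:D}, both requests have norm at most $1$.

The trial takes one step and follows the ``win-stay, lose-shift'' principle~\cite{Robbins:52}. A node that recorded no message in the current stage applies $0$. Any other node $j$ adds up the values $a$ of the distinct messages $(i,a)$ that it recorded in this stage. If the sum exceeds $-M$, it increases $q_j$ by one modulo $Q$. It then applies $hw_j^{q_j}$. Let $h\Delta$ be the change of $z$ in this step. Each speaker takes the new score
\begin{align}\label{eq:score}
a_i:=\lceil M\bar z_i\Delta_i/\gamma\rceil .
\end{align}

All inputs are bounded by $U:=h\max\{1,\delta U',K\delta U''\}$. Consider a node whose measurements so far lie in $[-\theta,\theta]$. It is not a speaker. By~\eqref{eq:theta}, it has requested $0$ and stayed within the threshold in every call. It has thus recorded nothing, and it applies $0$. Hence, we have defined a protocol.

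\emph{Step 3: Attempts.}
Fix a run with $|z(0)|\le1$ whose set $\cI$ of awake nodes has at most $\nu+1$ elements, and let $\cJ$ be its complement. As just seen, the nodes in $\cJ$ are never speakers, are asleep in all calls, and always apply $0$. Consider a round with $|\bar z|\le1$. There are three kinds of attempts.

In an \emph{idle} attempt, \eqref{eq:zero} applies to part (a). Then, $|\hat\xi|\le2\theta/(h\delta)\le\varepsilon'$, so \eqref{eq:zero} also applies to part (b). Nothing is recorded, there is no interruption, and $z$ changes by at most $2\theta$.

In an \emph{interrupted live} attempt, the request in (b) is nonzero by~\eqref{eq:zero}. Thus, $|\hat\xi|>\varepsilon'$, and more than $\nu$ nodes were awake in (a). They all lie in $\cI$, which has at most $\nu+1$ elements. Therefore,
\begin{align}\label{eq:heard}
\text{every node in $\cI$ records $(i,a)$}.
\end{align}

In an \emph{uninterrupted live} attempt, node $i\in\cI$ is asleep in (b). At most $\nu$ nodes are then awake in that call, so its final value $\hat\zeta$ satisfies $|\hat\zeta|\le\lambda/(4K)$. Let $\zeta$ be its request. Over the attempt, $z$ changes by
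\begin{align*}
h\delta\bigl(-\sgn(\bar z_i)e_i+(\hat\xi-K\zeta)+K\hat\zeta\bigr).
\end{align*}
The entries of $\hat\xi-K\zeta$ have modulus at most $\varepsilon'$. Hence, the last two terms in the parentheses each have norm at most $\lambda/4$. Since $|\bar z_i|\ge\lambda$ and $|\bar z|\le1$,
\begin{align}\label{eq:gainstep}
\bar z^\top(\text{change of $z$})\le-h\delta\lambda/2 .
\end{align}

At most $MJ$ slots of the round contain live attempts, and each has at most one interrupted attempt. A live attempt changes $z$ by at most $h\delta(D'+KD'')$. By~\eqref{eq:delta} and~\eqref{eq:theta}, the norms of the changes add up to at most $h/2$ over the interrupted attempts, $Nh/2$ over all live attempts, and $h/2$ over the idle attempts. Every trial has $|\Delta|\le M^{3/2}+1\le Y$, so all scores lie in $\cA$. The state $z^+$ at the end of the round therefore satisfies
\begin{align}\label{eq:W}
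|z^+-\bar z|\le hW.
\end{align}

\emph{Step 4: Decrease over a round.}
We claim that
\begin{align}\label{eq:round}
\varepsilon/2\le|\bar z|\le1\ \implies\ \bar z^\top(z^+-\bar z)\le-h.
\end{align}
Suppose first that some slot has $N$ uninterrupted live attempts. By~\eqref{eq:gainstep}, the bounds of Step~3, and~\eqref{eq:N},
\begin{align*}
\bar z^\top(z^+-\bar z)\le h(-N\delta\lambda/2+JY+1)\le-h.
\end{align*}

Otherwise, every slot with a live attempt has an interrupted one. Let $c\in\bR^\cI$ equal $\bar z$ on the speakers and zero elsewhere. Then, $|\bar z-c|\le M\lambda=\gamma/(2Y)\le\varepsilon/4$. Thus, $|c|\ge\varepsilon/4$, and there is at least one speaker. By~\eqref{eq:heard}, in each stage every node in $\cI$ records exactly the messages $(i,a_i)$ of the speakers. Consequently, the nodes in $\cI$ share one pointer $q$, and the input of each trial is $hw^q_\cI$.

Call a trial \emph{won} if the scores~\eqref{eq:score} that it produces add up to at most $-M$, and \emph{lost} otherwise. Between two consecutive trials, the pointer advances if and only if the first was lost. The sum of the scores lies between $Mc^\top\Delta/\gamma$ and $Mc^\top\Delta/\gamma+M$, so
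\begin{align}\label{eq:win}
c^\top\Delta\le-2\gamma\ \implies\ \text{won}\ \implies\ c^\top\Delta\le-\gamma .
\end{align}

We show that some value of the pointer always wins. Apply Lemma~\ref{lem:BU} to $\cE=\bR^\cI$ and $\cF=\{\xi\in\cE:c^\top\xi=0\}$. It gives a unit vector $v\in\bR^\cI$ with
\begin{align*}
|(Bv)_\cJ|^2+(c^\top Bv)^2/|c|^2\ge1/M^2,\quad\forall B\in\cB .
\end{align*}
On the convex set of those $B\in\cB$ with $|(Bv)_\cJ|\le1/(2M)$, we have $|c^\top Bv|\ge|c|/(2M)$, so $c^\top Bv$ has a constant sign there. After replacing $v$ by $-v$ if necessary,
\begin{align}\label{eq:good}
|(Bv)_\cJ|\le\frac1{2M}\ \implies\ c^\top Bv\le-\frac{|c|}{2M}.
\end{align}
Choose $q^*$ with $|w^{q^*}_\cI-v|\le1/(8M^2)$. Consider a trial with pointer $q^*$, and let $B$ be the matrix of that step. By~\eqref{eq:theta}, and since the nodes in $\cJ$ are asleep,
\begin{align*}
|\Delta-Bv|\le\frac1{8M}+\frac{2\theta}h\le\frac1{4M},\quad
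|\Delta_\cJ|\le\frac{2\theta\sqrt M}{h}\le\frac1{4M}.
\end{align*}
Hence, \eqref{eq:good} applies, and $c^\top\Delta\le-|c|/(4M)\le-2\gamma$. The trial is won.

The pointer thus stays at $q^*$ once a trial has used it, and at most $Q$ trials are lost. A lost trial has $\bar z^\top\Delta\le Y$. By~\eqref{eq:win}, a won trial has $\bar z^\top\Delta\le-\gamma+|\bar z-c|Y\le-\gamma/2$. With~\eqref{eq:gainstep}, the bounds of Step~3, and~\eqref{eq:J},
\begin{align*}
\bar z^\top(z^+-\bar z)\le h\bigl(-(J-Q)\gamma/2+QY+1\bigr)\le-h.
\end{align*}
This proves~\eqref{eq:round}.

\emph{Step 5: Conclusion.}
If $\varepsilon/2\le|\bar z|\le1$, then \eqref{eq:W} and~\eqref{eq:round} give
\begin{align*}
|z^+|^2\le|\bar z|^2-2h+h^2W^2\le|\bar z|^2-h .
\end{align*}
If $|\bar z|<\varepsilon/2$, then $|z^+|\le\varepsilon/2+hW\le\varepsilon$. Therefore, $|\bar z|\le1$ holds in every round, and once $|\bar z|\le\varepsilon$, this bound persists. Until then, $|\bar z|^2$ drops by at least $h$ per round. Since $Rh\ge1$, we obtain $|z(L)|\le\varepsilon$. The protocol is $(\nu+1,\varepsilon)$-contracting.

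(item II)
Call $\sum_{q<p}v_i(q)$ the \emph{position} of node $i$. In each step, every node moves to a position of its choice and then measures. The state is within $\theta$ of $z(0)$ plus the vector of positions.

We first describe a \emph{test} with accuracy $\eta\in(0,1)$ and \emph{home positions} $b\in[-1,1]^n$. Let $\kappa:=\eta/(16M^2)$, and fix a $\kappa$-net of $[-5M^3,5M^3]^M$. The test sweeps $M$ times through the net, using one step for each point $w$. In this step, node $i$ moves to $w_i$ if it has already objected in this test, and to $b_i$ otherwise. It then \emph{objects} if $|y_i|>\kappa$. Put $\zeta:=z(0)+b$. If $\theta\le\kappa$, the following hold.
\begin{itemize}
\item[(T1)] If $M(|\zeta|+\theta)\le\kappa$, then no node objects.
\item[(T2)] If node $i$ does not object, then $|\zeta_i|\le\eta$.
\end{itemize}
Property (T1) follows from~\eqref{eq:BM} by induction on the steps.

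For (T2), suppose that node $i$ does not object and $|\zeta_i|>\eta$. At most $M-1$ nodes object, so in some sweep no node objects for the first time. Let $\cI$ be the set of nodes that objected before this sweep, and let $\cJ\ni i$ be its complement. Then, $\eta<|\zeta_\cJ|\le2M$. Put $\hat\zeta:=\zeta_\cJ/|\zeta_\cJ|$, and apply Lemma~\ref{lem:BU} to $\cE=\bR^\cI+\bR\hat\zeta$ and $\cF=\bR^\cI$. After a change of sign if necessary, we get a unit vector $v=v_\cI+\beta\hat\zeta$, $\beta\in[0,1]$, with $|(Bv)_\cJ|\ge1/M$ for all $B\in\cB$. Define
\begin{align*}
\beta':=\beta+\frac1{2M^2},\qquad z^*:=\frac{|\zeta_\cJ|}{\beta'}\bigl(v_\cI+\beta'\hat\zeta\bigr).
\end{align*}
Then, $z^*_\cJ=\zeta_\cJ$ and $|z^*_\cI|\le4M^3$. Moreover, for all $B\in\cB$,
\begin{align*}
|(Bz^*)_\cJ|\ge\frac\eta2\Bigl(\frac1M-\frac1{2M}\Bigr)=4M\kappa .
\end{align*}
Some point $w$ of the net has $|(z(0)+w-z^*)_\cI|\le\kappa$. In the corresponding step of the sweep, the state is within $2\kappa$ of $z^*$, so $|y_\cJ|\ge2M\kappa$. A node in $\cJ$ then objects, which is a contradiction.

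Now put
\begin{align*}
\eta_1:=\frac{\varepsilon}{2M},\quad \kappa_1:=\frac{\eta_1}{16M^2},\quad \eta_0:=\frac{\kappa_1}{2M^2},\quad \theta:=\frac{\eta_0}{16M^2}.
\end{align*}
The protocol has three phases. First, the nodes perform a test with accuracy $\eta_0$ and $b=0$. Those that object become \emph{active}. Second, for each point $c$ of an $\eta_0$-net of $[-1,1]^M$, they perform a test with accuracy $\eta_1$, in which $b_i=c_i$ for active nodes and $b_i=0$ for the others. Third, each node moves to its home position in the first test of the second phase in which it did not object, or to $0$ if there is none.

The inputs are bounded by $U:=10M^3$. A node whose measurements so far lie in $[-\theta,\theta]$ has never objected and stays at $0$. Hence, this is a protocol.

By (T2) for the first phase, inactive nodes have $|z_i(0)|\le\eta_0$. Some $c$ in the net has $|z_i(0)+c_i|\le\eta_0$ for all $i\le n$. In its test, $|\zeta|\le M\eta_0$, so $M(|\zeta|+\theta)\le2M^2\eta_0=\kappa_1$. By (T1), no node objects in that test. Thus, every node finds a test in the third phase. By (T2), its final position is within $\eta_1$ of $-z_i(0)$. Therefore, $|z(L)|\le\sqrt M\eta_1+\theta\le\varepsilon$.
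\IEEEQED

\section{Proof of Theorem~\ref{thm:robust}}\label{app:robust}
We begin with an estimate for one layer, stated for both types of runs.

\begin{seclem}\label{lem:layer}
Let $\Lambda(\Pi,P,\rho)$ be a layer built from item I), respectively item II), of Theorem~\ref{thm:VC}. Let $B(\cdot)$ be measurable with values in $\cB\in\fB_M$. Suppose that, on $[0,t^*]$,
\begin{align*}
\dot x=B(t)u^\Lambda+w,\ y=x,\quad\text{resp.}\quad \dot x=u^\Lambda+w,\ y=B(t)x,
\end{align*}
where $|x(0)|\le\rho$ and $|w(t)|\le\theta\rho e^{-\alpha t}/P$ almost everywhere. Then, $|x(t)|\le G\rho e^{-\alpha t}$ on $[0,t^*]$.
\end{seclem}
\begin{IEEEproof}
Continue the system beyond $t^*$ with $w=0$ and a constant matrix from $\cB$. Consider the period that starts at $t_0$, and assume $|x(t_0)|\le r=\rho e^{-\alpha t_0}$. The integral of $|w|$ over this period is at most $\theta r$. Hence, $z(p):=x(t_p)/r$ is a run. For type I, $B_p\in\cB$ is the mean of $B$ over $[t_p,t_{p+1}]$. For type II, $B_p=B(t_p)$. It follows that $|x(t_0+P)|\le r/2\le\rho e^{-\alpha(t_0+P)}$, so the assumption holds in every period. Within a period, $|x(t)|\le(1+\theta+LM^2U)r\le G\rho e^{-\alpha t}$.
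\end{IEEEproof}

Let $\Pi$ be the protocol for the given $M$, and put
\begin{align*}
P&:=\min\Bigl\{\frac{\ln2}\alpha,\ \frac{\theta}{2G\ell e^{\alpha T_d}+M^2+1}\Bigr\},\\
\Theta&:=\max\{1+2LU/P,\ 2MG/\theta\}.
\end{align*}
For $m\in\mathbb Z$, let $u^m$ be the output of $\Lambda(\Pi,P,\Theta^m)$. The controller is $u:=\sum_{m\in\mathbb Z}u^m$. The series converges by~\eqref{eq:La} as $m\to-\infty$ and by~\eqref{eq:Lb} as $m\to\infty$. All layers have the same sampling instants, and $f$ has linear growth, so the solution exists uniquely on $[0,\infty)$.

Fix $T\ge0$, let $\omega$ be the maximum in the statement at $t=T$, and take any $m$ with $\Theta^m\ge\omega$. We claim that $e^{\alpha t}|x(t)|<2G\Theta^m$ on $[0,T]$. Otherwise, let $t^*$ be the first time of equality. On $[0,t^*]$, the bound $|y|\le M|x|$ gives $s_i\le\theta\Theta^{m+1}$, so the layers above $m$ vanish. By~\eqref{eq:La}, the layers below $m$ contribute
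\begin{align*}
|u_i-u_i^m|\le\frac{2LU}{P}\,\frac{\Theta^m}{\Theta-1}\,e^{-\alpha t}\le\Theta^me^{-\alpha t}.
\end{align*}
Also, $\|x_t\|_\cC\le2G\Theta^me^{-\alpha(t-T_d)}$. Thus, $w:=f+d+B(u-u^m)$ satisfies
\begin{align*}
|w(t)|\le(2G\ell e^{\alpha T_d}+1+M^2)\Theta^me^{-\alpha t}\le\theta\Theta^me^{-\alpha t}/P .
\end{align*}
Lemma~\ref{lem:layer} gives $e^{\alpha t^*}|x(t^*)|\le G\Theta^m$, a contradiction.

The claim holds, and the same bounds give $|u_i(T)|\le\Theta^{m+1}e^{-\alpha T}$. The infimum of the admissible values $\Theta^m$ is at most $\Theta\omega$. The theorem follows with $\Gamma:=\Theta(2G+M\Theta)$.
\IEEEQED

\section{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}
The functions $s_i$ are continuous and nondecreasing. From any time on, $u$ is therefore constant until a strictly later event, namely a sampling instant of a layer in use or the arrival of some $s_i$ at its next threshold. Between events, the solution exists uniquely as long as it is bounded~\cite[Ch.~2]{HL:93}. On a bounded interval on which $x$ is bounded, there are finitely many events. Hence, there is a unique maximal solution, and it is global if it is bounded.

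Choose $m$ so large that
\begin{align*}
\conv\cS\in\fB_m,\qquad\ell e^{\alpha T_d}\le m,\qquad\|\phi\|_\cC\le\rho_m .
\end{align*}
We claim that $e^{\alpha t}|x(t)|<2G_m\rho_m$ on the maximal interval. Otherwise, let $t^*$ be the first time of equality, and let $t\le t^*$. By $|y|\le m|x|$ and~\eqref{eq:rho},
\begin{align*}
s_i(t)\le2mG_m\rho_m<\theta_{m+1}\rho_{m+1},
\end{align*}
so $k_i(t)\le m$.

We compare $u$ with the output $u^m$ that layer $m$ would produce from the same measurements. If $k_i(t)=m$, then $u_i(t)=u_i^m(t)$. If $k_i(t)<m$, then $s_i(t)<\theta_m\rho_m$, and $u_i^m(t)=0$ by~\eqref{eq:Lb}. In this case, \eqref{eq:La} and~\eqref{eq:rho} also give $|u_i(t)|\le\rho_me^{-\alpha t}$. In both cases,
\begin{align*}
|u_i(t)-u_i^m(t)|\le\rho_me^{-\alpha t}.
\end{align*}
Moreover, $\|x_t\|_\cC\le2G_m\rho_m\min\{1,e^{-\alpha(t-T_d)}\}$. By~\eqref{eq:class} and~\eqref{eq:P}, the signal $w:=f+B(u-u^m)$ satisfies
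\begin{align*}
|w(t)|&\le\bigl(2mG_m\,g(2G_m\rho_m)+m^2\bigr)\rho_me^{-\alpha t}\\
&\le\theta_m\rho_me^{-\alpha t}/P_m .
\end{align*}
Lemma~\ref{lem:layer} gives $e^{\alpha t^*}|x(t^*)|\le G_m\rho_m$, a contradiction.

The claim holds, so the solution is bounded, which proves item I). As above, $k_i(t)\le m$ for all $t$. Since $k_i$ is integer-valued and nondecreasing, item III) follows. Finally, \eqref{eq:La} and~\eqref{eq:rho} give $|u_i(t)|\le\rho_{m+1}e^{-\alpha t}$. Together with the claim, this is item II).
\IEEEQED

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
Some convex combination $\bar B$ of matrices $B^1,\dots,B^r\in\cS$ satisfies $c^\top\bar B=0$ for a unit vector $c$. Hence, for each $u\in\bR^n$, there is $j$ with $c^\top B^ju\ge0$.

Take $\phi\equiv c$. Consider the pairs consisting of $T\in[0,\infty]$ and a measurable $B:[0,T)\to\cS$ for which $c^\top x(t)\ge1$ on $[0,T)$. This is meaningful because, by uniqueness, the solution up to time $T$ does not depend on later values of $B$. Order the pairs by extension. The union of a chain is again such a pair, since it is the union of countably many members. By Zorn's lemma, there is a maximal pair.

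Suppose that its $T$ is finite. Then, $x(T)$ and $u(T)$ are determined, and $c^\top x(T)\ge1$. Continue $B$ by a constant $B^j$ with $c^\top B^ju(T)\ge0$. By right-continuity of $u$, we have $c^\top\dot x=c^\top x+c^\top B^ju>0$ on some interval after $T$. This contradicts maximality. Thus, $T=\infty$, and $|x(t)|\ge c^\top x(t)\ge1$ for all $t\ge0$.
\IEEEQED

\section{Proof of Theorem~\ref{thm:dual}}\label{app:dual}
For the network~\eqref{eq:dual}, the measurement is continuous, and $|y|\le M|x|$ whenever $\conv\cS\in\fB_M$. Apart from Lemma~\ref{lem:layer}, these are the only properties of $y$ used in Appendices~\ref{app:robust} and~\ref{app:adapt}. In the definition of $w$, the term $B(u-u^m)$ is now replaced by $u-u^m$, which obeys the same bound. Both proofs then apply with the second case of Lemma~\ref{lem:layer} and $B(t):=H(t,x_t)$.

Conversely, a convex set $\cS$ that is not regular contains a matrix $\bar H$ with $\bar Hc=0$ for some $c\neq0$. Take $f=x(t)$ and $H\equiv\bar H$. If $(x,u)$ is a closed-loop solution, then so is $(x+e^tc,u)$, because the measurements coincide. These two states cannot both converge to the origin.
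\IEEEQED

\end{document}
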